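# Polynomial Convergence of Newton's Method on a Doubled Fischer-Burmeister Formulation of Semidefinite Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** With every semidefinite program of order $n-1$ we associate an explicit monotone semidefinite complementarity problem of order $2n$. Newton's method with the constant step size $1/(64n)$ is applied to the unsmoothed Fischer-Burmeister equation of this problem, from a starting point that does not depend on the data. If the program has a KKT point of trace $R-1$, then after $O(n\ln(8R/\epsilon))$ steps a rescaling of the iterate is an $\epsilon$-solution. Strict feasibility, strict complementarity and nondegeneracy are not assumed, and no parameter is updated. The Newton homotopy for the same equation needs $O(\sqrt n\ln(8R/\epsilon))$ steps. Both results also hold for the matrix valued min function. For linear programs the equation involves only the Fischer-Burmeister function of the three dimensional second order cone.

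**Keywords:** Fischer-Burmeister function, semismooth Newton method, semidefinite programming, polynomial iteration complexity

**AMS subject classifications:** 90C33, 90C22, 90C60, 65H10

## 1 Introduction

Let $\mathcal S$ be the space of real symmetric $n\times n$ matrices with a fixed block diagonal pattern. One full block and $n$ blocks of order one are both allowed. We write
$$A\bullet B:=\operatorname{tr}(AB),\qquad A\circ B:=\tfrac12(AB+BA),\qquad A,B\in\mathcal S .$$
The Frobenius norm is denoted by $\|\cdot\|$ and the spectral norm by $\|\cdot\|_2$. The projection of $A$ onto the positive semidefinite cone is $A_+$.

The matrix valued min function and the matrix valued Fischer-Burmeister function are
$$\Phi_{\min}(X,Y):=X-(X-Y)_+,\qquad \Phi_{\rm FB}(X,Y):=X+Y-\sqrt{X^2+Y^2}. \tag{1}$$
Each vanishes exactly when $X\succeq0$, $Y\succeq0$ and $X\bullet Y=0$ [17]. Following Kanzow and Kleinmichel [7], we treat them together. Fix $\gamma\in\{0,1\}$ and put
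$$\Phi(X,Y):=X+Y-\sqrt{(X-Y)^2+2\gamma\,X\circ Y}. \tag{2}$$
Thus $\Phi=2\Phi_{\min}$ for $\gamma=0$ and $\Phi=\Phi_{\rm FB}$ for $\gamma=1$.

Consider a semidefinite program (SDP) and its dual,
$$\min\{C\bullet P:\ \mathcal AP=b,\ P\succeq0\},\qquad \max\{b^Ty:\ \mathcal A^*y+S=C,\ S\succeq0\}. \tag{3}$$
Their KKT points are the solutions of
$$\mathcal AP=b,\qquad \mathcal A^*y+S=C,\qquad \Phi(P,S)=0. \tag{4}$$
Sun and Sun proved that $\Phi_{\min}$ is strongly semismooth [15]. They proved the same for $\Phi_{\rm FB}$ by viewing its square root as a function of the singular values of $[X\ \ Y]$ [16]. By the theory of Qi and Sun [13], Newton's method for (4) therefore converges quadratically near a solution at which the generalized Jacobian is nonsingular. Ali, Wong and Kolter [1] apply a semismooth Newton method to the homogeneous self-dual form of (3). These results do not bound the total number of steps by a polynomial, as the theory of interior point methods does.

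Work on such bounds has concentrated on smoothed equations, whose smoothing parameter is driven to zero along a path. Burke and Xu [2] and Chen and Tseng [3] obtain linear rates that depend on the conditioning of the problem. The bound of Hotta, Inaba and Yoshise [6] grows like a power of $1/\epsilon$. Xu and Burke [18] obtain a polynomial bound by keeping the iterates interior. Recently Dai, Diao, Liu and Zhang [5] proved an $O(\sqrt n\ln(1/\epsilon))$ bound for a path-following method based on the smoothed min function. They assume that both problems in (3) are strictly feasible, and they use a first phase to reach a neighborhood of the path. We know of no published polynomial bound for Newton's method on an equation built from the unsmoothed functions (1).

The purpose of this paper is to obtain such a bound by changing the formulation and leaving the method alone. We homogenize (3) and double its order, which gives a monotone complementarity problem with explicit data. If (3) has a KKT point, damped Newton's method on the equation $\Phi=0$ of this problem gains a digit of accuracy every $O(n)$ steps (Theorems 4.2 and 5.1). The step size is constant and no neighborhood of a central path is maintained. The starting point may be any point of a specified affine subspace. The Newton homotopy for the same equation attains the $\sqrt n$ rate of [5], for both functions in (1), without strict feasibility or a first phase. In both cases the iterates grow geometrically, and the solution is read off after rescaling.

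The proof rests on three facts.

1. On an invariant affine subspace, the unsmoothed function of order $2n$ equals two copies of a smoothed function of order $n$, with a fixed smoothing term. The smoothing is thus built into the data. This was suggested by the use of the matrix $[\varepsilon I\ \ X\ \ Y]$ in [16].
2. For a homogeneous problem, the Newton direction has length at most $\sqrt n$ in a local norm, at every point.
3. A linear functional of the residual, defined by an unknown solution, is positive everywhere and contracts at each step once the residual is bounded. The norm of the residual need not decrease.

Several ingredients come from interior point theory. The homogeneous model is that of [19, 21]; see [12] for SDP. The trace identity in Lemma 2.3 is of the kind used in [14]. Chen, Goulart and Jones [4] use smoothing to turn an arbitrary point into a centered pair. Our functional is a relative of the divergence used by Permenter [11], and the block matrices of Section 4 are related to Nesterov's constraints $xs\ge v^2$ [10]. The closest constant step result that we know is due to Monteiro, Adler and Resende [9]. It concerns the equations $x_is_i=0$ of linear and quadratic programming, and needs a well centered interior start.

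Section 2 collects preliminaries. Section 3 treats the function with a fixed smoothing term, and Section 4 transfers the results to $\Phi$. Sections 5 and 6 deal with semidefinite and linear programming. All step counts refer to exact real arithmetic.

## 2 Preliminary Concepts and Properties

### 2.1 Monotone problems and Newton's method

**Definition 2.1** *A linear subspace $\mathcal L\subset\mathcal S\times\mathcal S$ is maximal monotone if $\dim\mathcal L=\dim\mathcal S$ and $X\bullet Y\ge0$ for all $(X,Y)\in\mathcal L$. The same name is given to its translates. A normalized solution of $\mathcal L$ is a pair $(X^*,Y^*)\in\mathcal L$ with*
$$X^*\succeq0,\quad Y^*\succeq0,\quad X^*\bullet Y^*=0,\quad \operatorname{tr}(X^*+Y^*)=1 .$$

A monotone semidefinite linear complementarity problem (SDLCP) asks for a zero of $\Phi$ in a maximal monotone affine set $\mathcal M$. For a mapping $F:\mathcal M\to\mathcal S$, *damped Newton's method* is
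$$F'(z^k)d^k=-F(z^k),\qquad z^{k+1}=z^k+\alpha_kd^k, \tag{5}$$
and the *Newton homotopy method* with a constant $\theta\in(0,1)$ is
$$F'(z^k)d^k=(1-\theta)^{k+1}F(z^0)-F(z^k),\qquad z^{k+1}=z^k+d^k. \tag{6}$$
Here $d^k$ is parallel to $\mathcal M$. In the semismooth versions, $F'(z^k)$ is any element of Clarke's generalized Jacobian. This is the ordinary derivative whenever $F$ is continuously differentiable near $z^k$.

From now on $\mathcal L$ denotes a maximal monotone linear subspace.

**Proposition 2.2** *If $(X^*,Y^*)$ is a normalized solution of $\mathcal L$, then*
$$X\bullet Y^*+Y\bullet X^*=0\qquad\forall\,(X,Y)\in\mathcal L. \tag{7}$$

**Proof.** The quadratic $t\mapsto(X^*+tX)\bullet(Y^*+tY)$ is nonnegative and vanishes at $t=0$. Hence its derivative vanishes there. Q.E.D.

### 2.2 Lyapunov operators and local norms

Let $P\succ0$. The formula $A=2\int_0^\infty e^{-tP}(P\circ A)e^{-tP}dt$ shows that $A\mapsto P\circ A$ is a bijection of $\mathcal S$ and that
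$$P\circ A\succeq P\circ B\ \Longrightarrow\ A\succeq B. \tag{8}$$
Put $\|A\|_P:=\|P^{-1/2}AP^{-1/2}\|$. The following properties are immediate:
$$\pm A\preceq\|A\|_P\,P,\qquad |A\bullet B|\le\|A\|_P\|B\|_{P^{-1}},\qquad \|A\|_Q\le c\|A\|_P\ \text{ if }P\preceq cQ,\ c>0. \tag{9}$$

The next lemma lets us work with matrices that do not commute.

**Lemma 2.3** *Let $P\succ0$, $K\in\mathcal S$, $A:=P\circ K$ and $N:=P^{-1/2}KP^{1/2}$. Then:*

(i) $\operatorname{tr}K=P^{-1}\bullet A$, $\ \|K\|\le\|A\|_P$ *and* $\|N\|\le\sqrt2\,\|A\|_P$;

(ii) *if $P\circ Q\succeq I$, then for every $B\in\mathcal S$,*
$$\|A\|_P^2+A\bullet B\ \le\ K\bullet(Q\circ A+P\circ B).$$

**Proof.** (i) We have $P^{-1/2}AP^{-1/2}=(N+N^T)/2$. Taking traces gives the first claim. Since $\operatorname{tr}(N^2)=\|K\|^2$, we also have
$$2\|A\|_P^2=\|N\|^2+\|K\|^2,\qquad \|K\|\le\|N\|,$$
which gives the other two.

(ii) By (8), $Q\succeq P^{-1}$. Therefore
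$$2K\bullet(Q\circ A)=\operatorname{tr}(KQKP)+\operatorname{tr}\big(K^2(P\circ Q)\big)\ge\|N\|^2+\|K\|^2=2\|A\|_P^2 .$$
It remains to note that $K\bullet(P\circ B)=A\bullet B$. Q.E.D.

## 3 Matrix Functions with a Fixed Smoothing Term

For $X,Y\in\mathcal S$, define
$$Z:=\sqrt{(4-2\gamma)I+(X-Y)^2+2\gamma\,X\circ Y},\qquad \Psi(X,Y):=X+Y-Z. \tag{10}$$
Since $Z\succeq\sqrt2\,I$, the function $\Psi$ is smooth. For $\gamma=1$ it is the smoothed Fischer-Burmeister function of [16] with $\varepsilon^2=2$. We attach to $(X,Y)$ the quantities
$$W:=-\frac{\Psi(X,Y)}{2-\gamma},\qquad U:=X+W,\qquad V:=Y+W,\qquad \omega:=\|W\|_2. \tag{11}$$
Exchanging $X$ and $Y$ exchanges $U$ and $V$ and leaves $Z$ and $W$ unchanged. Thus every estimate for $U$ has a counterpart for $V$.

**Proposition 3.1** *At every $(X,Y)\in\mathcal S\times\mathcal S$:*

(i) $Z=U+V-\gamma W$ *and* $U\circ V=I+\frac\gamma2W^2$;

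(ii) $Z\circ U\succeq I$ *and* $0\prec U\preceq2Z$, *and the same holds for $V$;*

(iii) $U^{-1}\preceq V\preceq(1+\frac12\omega^2)\,U^{-1}$.

**Proof.** (i) The first identity is $Z=X+Y+(2-\gamma)W$. Square it and compare with
$$Z^2=(X+Y)^2+2(2-\gamma)(I-X\circ Y).$$
The result is $X\circ Y+(X+Y)\circ W+(1-\frac\gamma2)W^2=I$, which is the second identity.

(ii) By (i),
$$Z\circ U=I+(1-\tfrac\gamma2)U^2+\tfrac\gamma2(U-W)^2\succeq I+\tfrac12U^2 .$$
Now (8) with $P=Z$ gives $U\succeq Z^{-1}\succ0$, and (8) with $P=U$ gives $Z\succeq U/2$.

(iii) Apply (8) to $I\preceq U\circ V\preceq(1+\frac12\omega^2)I$. Q.E.D.

For a direction $(\Delta X,\Delta Y)$, let $\dot W$ be the directional derivative of $W$. The derivatives of $U$ and $V$ are then
$$A:=\Delta X+\dot W,\qquad B:=\Delta Y+\dot W .$$
Differentiating part (i) of Proposition 3.1 gives
$$V\circ A+U\circ B=\gamma\,W\circ\dot W. \tag{12}$$
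The Newton direction for $\Psi$ on $\mathcal L$ is the direction in $\mathcal L$ with $\dot W=-W$. The next result bounds it without any hypothesis on the point.

**Proposition 3.2** *At every $(X,Y)\in\mathcal L$:*

(i) *the only pair $(\Delta X,\Delta Y)\in\mathcal L$ with $V\circ\Delta X+U\circ\Delta Y=0$ is zero, and $\Psi'(X,Y):\mathcal L\to\mathcal S$ is a bijection;*

(ii) *the Newton direction satisfies $\|A\|_U\le\sqrt n$ and $\|B\|_V\le\sqrt n$.*

**Proof.** (i) For such a pair, Lemma 2.3 with $(P,Q)=(U,V)$ gives $\|\Delta X\|_U^2\le-\Delta X\bullet\Delta Y\le0$. Hence $\Delta X=0$, and then $\Delta Y=0$. By (12), $\Psi'(X,Y)$ is injective on $\mathcal L$. It is bijective because $\dim\mathcal L=\dim\mathcal S$.

(ii) Put $X^+:=X+\Delta X$ and $Y^+:=Y+\Delta Y$. Since $\dot W=-W$, we have $X^+=U+A$ and $Y^+=V+B$. By (12),
$$V\circ X^++U\circ Y^+=2\,U\circ V-\gamma W^2=2I. \tag{13}$$
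Lemma 2.3 gives $\|X^+\|_U^2+X^+\bullet Y^+\le2\,U^{-1}\bullet X^+$. Since $(X^+,Y^+)\in\mathcal L$,
$$\|A\|_U^2=\|X^+\|_U^2-2\,U^{-1}\bullet X^++n\le n-X^+\bullet Y^+\le n .$$
The bound for $B$ follows by symmetry. Q.E.D.

We turn to the error of linearization. Write $\|E\|_{U,V}:=\max\{\|E\|_U,\|E\|_V\}$. If $\omega\le2$, then (9) and part (iii) of Proposition 3.1 give, for all $G,H\in\mathcal S$,
$$\|H\|_{U^{-1}}\le3\|H\|_V,\qquad |G\bullet H|\le3\|G\|_U\|H\|_V,\qquad \|H\|\le\sqrt3\,\|H\|_{U,V}. \tag{14}$$

**Proposition 3.3** *Let $(X,Y)\in\mathcal L$. For a direction $(\Delta X,\Delta Y)$, put*
$$E_t:=W(X+t\Delta X,\,Y+t\Delta Y)-W-t\dot W .$$

(i) *If $\omega\le2$ and $\max\{\|A\|_U,\|B\|_V,\frac12\|\dot W\|\}\le a$ with $0<a\le1/64$, then $\|E_1\|_{U,V}\le8a^2$.*

(ii) *If $\omega>2$, the direction is the Newton direction, and $0<\alpha\le1/(64n)$, then $\|E_\alpha\|\le27\alpha^2n\,\omega$.*

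**Proof.** At the displaced point, $U$, $V$ and $W$ have the increments
$$\tilde A:=tA+E_t,\qquad \tilde B:=tB+E_t,\qquad t\dot W+E_t .$$
Write the identity $U\circ V=I+\frac\gamma2W^2$ at that point. Subtract the same identity at $(X,Y)$, and $t$ times (12). This leaves
$$Z\circ E_t=\tfrac\gamma2(t\dot W+E_t)^2-\tilde A\circ\tilde B. \tag{15}$$

(i) Let $0\le t\le1$ and $e(t):=\|E_t\|_{U,V}$. Write $E_t=U\circ K$ and $N=U^{-1/2}KU^{1/2}$. Then
$$K\bullet(\tilde A\circ\tilde B)=\operatorname{tr}\big(N\cdot U^{-1/2}\tilde AU^{-1/2}\cdot U^{1/2}\tilde BU^{1/2}\big).$$
Lemma 2.3 with $(P,Q)=(U,Z)$, together with (14) and (15), yields
$$\begin{aligned}\|E_t\|_U^2\le K\bullet(Z\circ E_t)&\le\tfrac12\|K\|\,(2a+\sqrt3\,e(t))^2+3\|N\|\,(a+e(t))^2\\&\le(2+3\sqrt2)\,\|E_t\|_U\,(a+e(t))^2 .\end{aligned}$$
The same holds with $V$ in place of $U$. Hence $e(t)\le\frac{25}4(a+e(t))^2$.

If $e(t)=8a^2$ for some $t$, then $e(t)\le a/8$, and so $e(t)\le\frac{25}4\cdot\frac{81}{64}a^2<8a^2$. This is a contradiction. Since $e$ is continuous and $e(0)=0$, we conclude that $e(1)<8a^2$.

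(ii) Let $X^+,Y^+$ be as in the proof of Proposition 3.2. By (12),
$$X^+\circ Y^+=I-\tfrac\gamma2W^2+A\circ B .$$
Put
$$\bar Z:=Z+\alpha(A+B+\gamma W)=(1-\alpha)Z+\alpha(X^++Y^+).$$
The value of $Z$ at the displaced point is $Z_\alpha=\bar Z+(2-\gamma)E_\alpha$. Collecting the terms of (15) that contain $E_\alpha$, we obtain
$$M\circ E_\alpha=\alpha^2(I-X^+\circ Y^+),\qquad M:=\tfrac12(\bar Z+Z_\alpha).$$
By Propositions 3.1 and 3.2, $X^+\succeq-\sqrt n\,U\succeq-2\sqrt n\,Z$, and likewise for $Y^+$. Thus $\bar Z\succeq\frac{59}{64}Z$. Since $Z_\alpha\succ0$, it follows that $M\succeq Z/3$.

Next, the matrix $Z^{-1/2}X^+Y^+Z^{-1/2}$ is the product
$$Z^{-1/2}U^{1/2}\cdot U^{-1/2}X^+U^{-1/2}\cdot U^{1/2}V^{1/2}\cdot V^{-1/2}Y^+V^{-1/2}\cdot V^{1/2}Z^{-1/2}.$$
The first and last factors have spectral norm at most $\sqrt2$. The middle one has spectral norm at most $(1+\omega^2/2)^{1/2}\le\omega$. The remaining two have Frobenius norm at most $2\sqrt n$. Hence $\|X^+\circ Y^+\|_Z\le8n\omega$. Also $\|I\|_Z\le n$. By part (i) of Lemma 2.3 and (9),
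$$\|E_\alpha\|\le\|M\circ E_\alpha\|_M\le3\alpha^2(n+8n\omega)\le27\alpha^2n\,\omega .$$
Q.E.D.

The following test can be evaluated at run time. It allows steps longer than the constant one.

**Definition 3.4** *Let $(X,Y)\in\mathcal L$, let $\alpha\in(0,1]$, and let $W_\alpha=(1-\alpha)W+E_\alpha$ be the value of $W$ after a Newton step of size $\alpha$. If $\omega>2$, we call $\alpha$ admissible when $\|W_\alpha\|_2\le(1-\frac\alpha2)\,\omega$. If $\omega\le2$, we call it admissible when*
$$\|W_\alpha\|_2\le2,\qquad E_\alpha\preceq\tfrac\alpha2U,\qquad E_\alpha\preceq\tfrac\alpha2V. \tag{16}$$

Below, an index $k$ refers to the iterate $(X^k,Y^k)$.

**Theorem 3.5** *Every $\alpha\in(0,1/(64n)]$ is admissible at every point of $\mathcal L$. Consider either of the following iterations for $F=\Psi$ on $\mathcal L$.*

(a) *Method (5), from any point of $\mathcal L$, with admissible step sizes. Put $r_k:=\omega_0\prod_{j<k}(1-\alpha_j/2)$.*

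(b) *Method (6) with $\theta=1/(400\sqrt n)$, from any point of $\mathcal L$ with $\omega_0\le3/2$. Put $r_k:=2(1-\theta)^k$.*

*Then $\omega_k\le\max\{2,r_k\}$ for all $k$, and every normalized solution $(X^*,Y^*)$ of $\mathcal L$ satisfies*
$$X^*\preceq r_kU^k,\qquad Y^*\preceq r_kV^k. \tag{17}$$

**Proof.** Both iterations are well defined by Proposition 3.2.

Let $\alpha\le1/(64n)$. If $\omega>2$, part (ii) of Proposition 3.3 gives $\|E_\alpha\|\le\alpha\omega/2$, so $\alpha$ is admissible. If $\omega\le2$, then $\|W\|\le2\sqrt n$. Hence part (i) applies to $\alpha$ times the Newton direction, with $a=\alpha\sqrt n$. It gives $\|E_\alpha\|_{U,V}\le8\alpha^2n\le\alpha/8$, and (16) follows from (9) and (14).

For a normalized solution, define $\Gamma:=W\bullet(X^*+Y^*)$. Clearly $\Gamma\le\omega$. By (7),
$$\Gamma=U\bullet Y^*+V\bullet X^*>0\qquad\text{everywhere on }\mathcal L. \tag{18}$$
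Since $U^{-1}\preceq V$, we have $\operatorname{tr}(U^{-1/2}X^*U^{-1/2})\le\Gamma$. Thus $X^*\preceq\Gamma U$, and similarly $Y^*\preceq\Gamma V$. For (17) it therefore suffices to show that $\Gamma_k\le r_k$. The bounds on $\omega_k$ below do not use the solution.

(a) The claims $\omega_k\le\max\{2,r_k\}$ and $\Gamma_k\le r_k$ hold for $k=0$. Assume them for $k$. If $\omega_k>2$, then $\omega_k\le r_k$, and
$$\Gamma_{k+1}\le\omega_{k+1}\le(1-\alpha_k/2)\,\omega_k\le r_{k+1}.$$
If $\omega_k\le2$, then $\omega_{k+1}\le2$, and by (16) and (18),
$$\Gamma_{k+1}=(1-\alpha_k)\Gamma_k+E_{\alpha_k}\bullet Y^*+E_{\alpha_k}\bullet X^*\le(1-\alpha_k)\Gamma_k+\tfrac{\alpha_k}2\Gamma_k\le r_{k+1}.$$

(b) Put $\nu_k:=(1-\theta)^k$, $\delta:=1/2000$ and $D^k:=W^k-\nu_kW^0$. We show by induction that
$$\omega_k\le2,\qquad \|D^k\|_{U^k,V^k}\le\delta .$$
This is clear for $k=0$. Assume it for $k$ and drop the index. The step in (6) has $\dot W=-\theta W-(1-\theta)D$. It is therefore $\theta$ times the Newton direction plus $1-\theta$ times the direction in $\mathcal L$ with $\dot W=-D$.

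For the latter direction, put $\beta:=\max\{\|A\|_U,\|B\|_V\}$. Monotonicity gives $(A+D)\bullet(B+D)\ge0$. By (14), this implies $-A\bullet B\le6\delta\beta+3\delta^2$. The right side of (12) has norm at most $2\sqrt3\,\delta$. Lemma 2.3 now gives
$$\beta^2\le(6+2\sqrt3)\,\delta\beta+3\delta^2,$$
so $\beta\le10\delta$.

For the whole step, $\|\dot W\|\le2\theta\sqrt n+\sqrt3\,\delta$. Hence part (i) of Proposition 3.3 applies with $a=\theta\sqrt n+10\delta=15\delta$. Since $D^{k+1}=E_1$, we obtain
$$\|D^{k+1}\|_{U,V}\le1800\,\delta^2=0.9\,\delta,\qquad \omega_{k+1}\le\tfrac32+\sqrt3\,\delta\le2 .$$
Moreover $U^{k+1}\succeq(1-16\delta)U\succeq0.9\,U$, and the same holds for $V$. By (9), the induction is complete.

Finally, (9) and (18) give
$$\Gamma_k=\nu_k\Gamma_0+D^k\bullet(X^*+Y^*)\le\tfrac32\nu_k+\delta\,\Gamma_k .$$
Hence $\Gamma_k\le2\nu_k=r_k$. Q.E.D.

## 4 Unsmoothed Matrix Functions of Doubled Order

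Let $\widehat{\mathcal S}$ be the space of symmetric matrices
$$\mathbf X=\begin{bmatrix}\mathbf X_{11}&\mathbf X_{12}\\ \mathbf X_{12}^T&\mathbf X_{22}\end{bmatrix}$$
of order $2n$ whose four blocks have the pattern of $\mathcal S$. The block $\mathbf X_{12}$ need not be symmetric. Up to a permutation, $\widehat{\mathcal S}$ is obtained from $\mathcal S$ by doubling the order of each diagonal block.

The *doubled problem* is to find a zero of the unsmoothed function $\Phi$ in the affine set
$$\widehat{\mathcal L}:=\big\{(\mathbf X,\mathbf Y)\in\widehat{\mathcal S}\times\widehat{\mathcal S}:\ (\mathbf X_{11},\mathbf Y_{11})\in\mathcal L,\ \ (\mathbf Y_{22},\mathbf X_{22})\in\mathcal L,\ \ \mathbf X_{12}-\mathbf Y_{12}=2I\big\}. \tag{19}$$
Define the affine mapping $\iota:\mathcal L\to\widehat{\mathcal L}$ by
$$\iota(X,Y):=\left(\begin{bmatrix}X&I\\I&Y\end{bmatrix},\ \begin{bmatrix}Y&-I\\-I&X\end{bmatrix}\right). \tag{20}$$

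**Proposition 4.1** *The set $\widehat{\mathcal L}$ is maximal monotone, so the doubled problem is a monotone SDLCP. Moreover, for every $(X,Y)\in\mathcal L$:*

(i) $\Phi(\iota(X,Y))=\operatorname{diag}\big(\Psi(X,Y),\Psi(X,Y)\big)$, *and $\Phi$ is smooth near $\iota(X,Y)$;*

(ii) *$\Phi'(\iota(X,Y))$ maps the subspace parallel to $\widehat{\mathcal L}$ bijectively onto $\widehat{\mathcal S}$.*

**Proof.** The directions parallel to $\widehat{\mathcal L}$ are
$$\Delta\mathbf X=\begin{bmatrix}A_1&T\\T^T&B_2\end{bmatrix},\qquad \Delta\mathbf Y=\begin{bmatrix}B_1&T\\T^T&A_2\end{bmatrix},\qquad (A_1,B_1),\,(A_2,B_2)\in\mathcal L,$$
with $T$ free. They form a space of the same dimension as $\widehat{\mathcal S}$, and
$$\Delta\mathbf X\bullet\Delta\mathbf Y=A_1\bullet B_1+A_2\bullet B_2+2\|T\|^2\ge0 .$$

(i) For $(\mathbf X,\mathbf Y)=\iota(X,Y)$, block multiplication gives
$$\mathbf X+\mathbf Y=\operatorname{diag}(X+Y,\,X+Y),\qquad \mathbf X\mathbf Y=\operatorname{diag}(XY-I,\,YX-I).$$
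The matrix under the square root in (2) is therefore
$$(\mathbf X+\mathbf Y)^2-2(2-\gamma)\,\mathbf X\circ\mathbf Y=\operatorname{diag}(Z^2,Z^2)\succ0 .$$
Both claims follow.

(ii) At any point of $\widehat{\mathcal S}\times\widehat{\mathcal S}$, put $\mathbf W:=-\Phi(\mathbf X,\mathbf Y)/(2-\gamma)$. The computation in part (i) of Proposition 3.1, without the smoothing term, gives
$$(\mathbf X+\mathbf W)\circ(\mathbf Y+\mathbf W)=\tfrac\gamma2\mathbf W^2 .$$
Differentiate this identity at $\iota(X,Y)$ along a direction in the kernel of $\Phi'$. We get
$$\begin{bmatrix}V&-I\\-I&U\end{bmatrix}\circ\Delta\mathbf X+\begin{bmatrix}U&I\\I&V\end{bmatrix}\circ\Delta\mathbf Y=0 .$$
In the diagonal blocks the terms with $T$ cancel, leaving $V\circ A_i+U\circ B_i=0$ for $i=1,2$. By Proposition 3.2, $A_i=B_i=0$. The off-diagonal block then reads $(U+V)T+T(U+V)=0$, so $T=0$. The derivative is thus injective, and it is bijective by the dimension count. Q.E.D.

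We can now state the main result.

**Theorem 4.2** *Let $\mathcal L\subset\mathcal S\times\mathcal S$ be a maximal monotone subspace that has a normalized solution, and let $(X^0,Y^0)\in\mathcal L$ be arbitrary. Let $F$ be the restriction of $\Phi_{\rm FB}$ or of $\Phi_{\min}$ to $\widehat{\mathcal L}$. Apply the semismooth Newton method (5) to $F$, starting at $\iota(X^0,Y^0)$, with $\alpha_k\equiv1/(64n)$. Then:*

(i) *each Newton equation has a unique solution, and the $k$th iterate has the form $\iota(X^k,Y^k)$ with $(X^k,Y^k)\in\mathcal L$;*

(ii) *with $r_k:=\omega_0\big(1-\frac1{128n}\big)^k$ and $W^k$ as in (11), every normalized solution satisfies*
$$X^k+W^k\succeq\frac{X^*}{r_k},\qquad Y^k+W^k\succeq\frac{Y^*}{r_k},\qquad \|W^k\|_2\le\max\{2,r_k\}.$$

*The same holds for any admissible step sizes $\alpha_k\ge1/(64n)$. If $\omega_0\le3/2$, it also holds for method (6) with $\theta=1/(400\sqrt n)$ and $r_k:=2(1-\theta)^k$.*

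**Proof.** A constant factor in $F$ does not affect (5) or (6), so we may take $F=\Phi$. Suppose that the current iterate is $\iota(X,Y)$. Let $d\in\mathcal L$ be the direction prescribed by (5), or by (6), for $\Psi$ at $(X,Y)$. By part (i) of Proposition 4.1 and the chain rule, the image of $d$ under the linear part of $\iota$ solves the corresponding equation for $\Phi$. By part (ii), it is the only solution.

The iterates are therefore the images under $\iota$ of those in Theorem 3.5. That theorem gives the estimates, and $r_k>0$ by (18). Q.E.D.

By (18), the equation has no root in $\iota(\mathcal L)$. The iterates go to infinity at a geometric rate, while their residuals stay bounded. Since $\Phi$ is positively homogeneous, rescaling them produces accurate solutions of the original problem.

## 5 Semidefinite Programming Problems

Let the matrices in (3) have order $n-1$. Let $\mathcal S$ consist of the matrices $\operatorname{diag}(P,\tau)$ with $\tau\in\Re$. Define $\mathcal L$ as the set of pairs $X=\operatorname{diag}(P,\tau)$, $Y=\operatorname{diag}(S,\kappa)$ such that, for some $y$,
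$$\mathcal AP=\tau b,\qquad \mathcal A^*y+S=\tau C,\qquad \kappa=b^Ty-C\bullet P. \tag{21}$$
Put $\mathcal N:=\{X:\mathcal AP=\tau b\}$ and $JX:=\operatorname{diag}(\tau C,-C\bullet P)$. The operator $J$ is skew-adjoint, and
$$\mathcal L=\{(X,JX+H):\ X\in\mathcal N,\ H\in\mathcal N^\perp\}.$$
Hence $\mathcal L$ is maximal monotone for all data, and $X\bullet Y=0$ on $\mathcal L$.

**Theorem 5.1** *Let $0<\epsilon\le1$ and let $\mathcal L$ be given by (21). Start at $\iota(0,0)$ and apply to the Fischer-Burmeister equation, or the min equation, of the doubled problem either*

- *$k\ge128\,n\ln(8R/\epsilon)$ steps of (5) with step size $1/(64n)$, or*
- *$k\ge400\sqrt n\,\ln(8R/\epsilon)$ steps of (6) with $\theta=1/(400\sqrt n)$.*

*Here $R:=1+\operatorname{tr}(P^*+S^*)$, with $(P^*,y^*,S^*)$ as in (i) or (ii) below. Let $(P,\tau,y,S,\kappa)$ represent $(X^k,Y^k)$ in (21).*

(i) *Suppose that $(P^*,y^*,S^*)$ is a KKT point of (3). Then $\tau\ge2/\epsilon$, and $(\hat P,\hat y,\hat S):=(P,y,S)/\tau$ satisfies*
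$$\mathcal A\hat P=b,\qquad \mathcal A^*\hat y+\hat S=C,\qquad \|\Phi(\hat P,\hat S)\|_2\le3\epsilon,\qquad \hat P,\hat S\succeq-\epsilon I .$$
*Both $C\bullet\hat P$ and $b^T\hat y$ are within $R\epsilon$ of the optimal value.*

(ii) *Suppose that $(P^*,y^*,S^*)$ is a certificate of infeasibility, that is,*
$$P^*,S^*\succeq0,\qquad \mathcal AP^*=0,\qquad \mathcal A^*y^*+S^*=0,\qquad b^Ty^*-C\bullet P^*=1 .$$
*Then $\kappa\ge2/\epsilon$, and $(\hat P,\hat y,\hat S):=(P,y,S)/\kappa$ satisfies*
$$\hat P,\hat S\succeq-\epsilon I,\quad \|\mathcal A\hat P\|\le2\epsilon\|b\|,\quad \|\mathcal A^*\hat y+\hat S\|\le2\epsilon\|C\|,\quad b^T\hat y-C\bullet\hat P=1 .$$

**Proof.** At the origin, $\omega_0=\sqrt{2/(2-\gamma)}\le\sqrt2$. In both cases $\mathcal L$ has a normalized solution, given below. So Theorem 4.2 applies to both methods, with $r_k\le\epsilon/(4R)$ and $\omega_k\le2$. In particular $X^k,Y^k\succeq-2I$. Let $u$ and $v$ be the last diagonal entries of $U^k$ and $V^k$.

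(i) Take $X^*=\operatorname{diag}(P^*,1)/R$ and $Y^*=\operatorname{diag}(S^*,0)/R$. Then $u\ge1/(Rr_k)\ge4/\epsilon$, so $\tau\ge u-2\ge2/\epsilon$. The linear equations and the eigenvalue bounds follow.

Comparing (2) with (10) gives
$$\|\Phi(X^k,Y^k)\|_2\le\|\Psi(X^k,Y^k)\|_2+2\le6 .$$
Since $\Phi$ acts blockwise and is positively homogeneous, $\|\Phi(\hat P,\hat S)\|_2\le6/\tau\le3\epsilon$.

If $\mathrm{opt}$ denotes the optimal value, then
$$C\bullet\hat P-\mathrm{opt}=\hat P\bullet S^*\ge-\epsilon\operatorname{tr}S^*,\qquad \mathrm{opt}-b^T\hat y=P^*\bullet\hat S\ge-\epsilon\operatorname{tr}P^* .$$
The sum of these two numbers is $-\kappa/\tau\le\epsilon$. Hence each lies in $[-R\epsilon,R\epsilon]$.

(ii) Take $X^*=\operatorname{diag}(P^*,0)/R$ and $Y^*=\operatorname{diag}(S^*,1)/R$. Then $v\ge4/\epsilon$ and $\kappa\ge2/\epsilon$. By Proposition 3.1, $0<u\le3/v\le1$, so $|\tau|\le3$. Divide (21) by $\kappa$. Q.E.D.

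The iteration uses neither $R$ nor $\epsilon$. For method (5), any other starting point in $\iota(\mathcal L)$ may be used, with $4\omega_0$ in place of the constant $8$.

A solvable linear matrix inequality is a dual problem in (3) with $b=0$, and it has a KKT point with $P^*=0$. Part (i) therefore applies to it, whether or not it has an interior point.

## 6 Linear Programming and the Second Order Cone

For a linear program, $\mathcal S$ consists of diagonal matrices, and $\widehat{\mathcal S}$ consists of $n$ blocks of order two. The mapping
$$(a_1,a_2,a_3)\mapsto\begin{bmatrix}a_1+a_2&a_3\\a_3&a_1-a_2\end{bmatrix}$$
carries the second order cone $\mathcal K^3$ onto the semidefinite cone of order two. It also carries the Jordan product of $\mathcal K^3$ to $\circ$. The doubled Fischer-Burmeister equation thus consists of $n$ copies of the vector valued function $\phi^{\rm soc}_{\rm FB}$ of [16, Section 4] on $\mathcal K^3$. An exact solution can be recovered by the projection technique of Ye [20].

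**Corollary 6.1** *Consider a linear program with $n-1$ variables and integer data of total bit length $L$. Run $O(nL)$ steps of (5), or $O(\sqrt n\,L)$ steps of (6), as in Theorem 5.1. One orthogonal projection onto a subspace then gives either an exact primal-dual optimal pair or an exact certificate of infeasibility.*

**Proof.** We use lower case letters for diagonal entries. By the Goldman-Tucker theorem, (21) has a normalized solution with $x_i^*+y_i^*>0$ for all $i$ (see [19, 21]). Put
$$\mathcal B:=\{i:x_i^*>0\},\qquad \sigma:=\min_i\,(x_i^*+y_i^*),$$
$$\mathcal L_{\mathcal B}:=\{(X,Y)\in\mathcal L:\ y_i=0\ (i\in\mathcal B),\ \ x_i=0\ (i\notin\mathcal B)\}.$$
There is a constant $h$ such that the distance from any $(X,Y)\in\mathcal L$ to $\mathcal L_{\mathcal B}$ is at most $h$ times the largest violation of these $n$ equations. Choose $(X^*,Y^*)$ as an average of $n$ vertices of the polytope of normalized solutions. The usual bounds from Cramer's rule then allow $h\le2^{O(L)}$ and $1/\sigma\le2^{O(L)}$; see [8].

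In the diagonal case, $w_i$ is a convex function of $(x_i,y_i)$. All linearization errors are therefore nonnegative. Since $W^0\succ0$, it follows that $W^k\succeq0$ for both methods.

Let $t:=r_k/\sigma$. The inequality $\Gamma_k\le r_k$, together with (17) and (18), gives
$$0\le w_i\le t,\qquad 0<v_i\le t,\qquad u_i\ge1/t\qquad(i\in\mathcal B).$$
Thus $|y_i|\le t$ and $x_i\ge1/t-t$ for $i\in\mathcal B$. For $i\notin\mathcal B$ the roles of $x_i$ and $y_i$ are exchanged.

After the stated number of steps, $t\le1/(2+h)$. Then $\mathcal B=\{i:x_i>y_i\}$ is known. The projection of $(X^k,Y^k)$ onto $\mathcal L_{\mathcal B}$ moves each entry by less than one, so it is a strictly complementary solution of (21). If its $\tau$ is positive, it gives an optimal pair. Otherwise its $\kappa$ is positive, and it gives a certificate. Q.E.D.

## 7 Conclusions

We have given a formulation of semidefinite programming on which Newton's method for the unsmoothed Fischer-Burmeister or min equation has polynomial iteration complexity. The only assumption is that a KKT point, or a certificate of infeasibility, exists. A constant step size gives a bound proportional to $n$, and the Newton homotopy gives one proportional to $\sqrt n$.

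The results concern the doubled problem and starting points in $\iota(\mathcal L)$. They do not cover Newton's method applied directly to (4), nor the Armijo rule for $\|\Phi\|^2$, which may reject the steps used here. We do not know whether a constant step size of order $1/\sqrt n$ is always safe in (5).
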